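# Lower Bounds for Estimation and Inference in One-pass Streaming Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Liu and Sang (2026) fit function-on-function linear regression by one pass of averaged stochastic gradient descent in a tensor-product Sobolev space, and equip the fit with online bootstrap intervals. We determine how far their guarantees can be improved. For their model, with the smoothness condition read in a product eigenbasis, we find the minimax rates for prediction, for $L^2$ and pointwise estimation, and for the length of honest intervals. Both of their rates are polynomially slower than minimax. When the predictor spectrum decays polynomially, no one-pass scheme that combines their gradients with deterministic coefficients is minimax for prediction. For vanishing deterministic step sizes and nondegenerate errors of bounded kurtosis, their interval has worst-case coverage tending to zero below a sharp smoothness threshold. Above it, the interval can be honest only if its worst-case length is of larger order than $n^{-1/4}$. A rougher response kernel with tail averaging attains the minimax rates in one pass. Above the threshold, its bootstrap interval is honest, with length within any diverging factor of the optimum. We also show that no model satisfies all the hypotheses of their bootstrap theorem.

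## 1 Introduction

Regression of one curve on another is a basic tool of functional data analysis. Its parameter is a surface, and an estimator must decide how much to smooth along each of the two axes.

For scalar responses, minimax rates in a reproducing kernel Hilbert space (RKHS) were obtained by Yuan and Cai (2010) and Cai and Yuan (2012). Sharp results for $L^2$ or pointwise estimation typically align the smoothness class with the predictor covariance (Yuan and Cai, 2010; Johannes and Schenk, 2009). Without alignment, Gupta et al. (2024) found optimal estimation rates in the RKHS norm, which is stronger than the $L^2$ norm.

For functional responses, Imaizumi and Kato (2018) treated surface recovery by principal components, and Sun et al. (2018) used a tensor-product RKHS. Lian (2015) and Yan and Yao (2026) obtained prediction rates that, for fully observed curves, depend only on the predictor side. In operator learning, Jin et al. (2023) showed that different output frequencies may need different amounts of regularization.

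In the streaming setting, averaged stochastic gradient descent (SGD) for least squares was analyzed by Bach and Moulines (2013), Dieuleveut and Bach (2016) and Zou et al. (2021). Uniform averaging saturates, and tail averaging is the known remedy (Mücke et al., 2019). The online multiplier bootstrap of Fang et al. (2018) was carried to infinite dimensions by Liu et al. (2023) and Xie et al. (2026). Jiang, Liu and Sang (2026), henceforth JLS, combined these tools for function-on-function regression. They derived prediction and estimation rates that have the same form as offline minimax rates, and stated a bootstrap consistency theorem. They gave no lower bounds for their own model.

This paper supplies those lower bounds and matching upper bounds. It makes three contributions.

First, we find the minimax rates for the JLS model, read in a product eigenbasis, with no alignment condition. They are polynomially faster than the rates of JLS. The estimation rate is also faster than the one obtained through the RKHS norm.

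Second, for polynomially decaying predictor spectra, we prove a prediction lower bound for all one-pass schemes that combine the JLS gradients with deterministic coefficients. Tail averaging attains this bound, but it is slower than minimax. The response kernel itself has to change.

Third, we locate the limits of the JLS interval for vanishing deterministic step sizes and nondegenerate errors of bounded kurtosis. At no smoothness level is it both honest and of minimax length. Above the threshold at which honest coverage becomes possible, a modified recursion closes the gap up to an arbitrarily slowly diverging factor.

Section 2 describes the model and procedures, and Section 3 states the results. Section 4 constructs the least favorable examples, and Section 5 concludes. The remaining proofs are in the Supplementary Material at the end.

## 2 Methodology

### 2.1 Model and problem setup

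We observe i.i.d. centered pairs $(X_i,Y_i)$ of elements of $L^2=L^2[0,1]$ with
$$Y_i(t)=\int_0^1X_i(s)\beta_0(t,s)\,ds+\varepsilon_i(t).$$
The error is centered and independent of $X_i$, and $\mathbb E\|\varepsilon_i\|_{L^2}^2\le\sigma^2$. As in JLS, $\beta_0\in\mathcal H=\mathcal G\otimes\mathcal G$, where $\mathcal G$ is the Sobolev space of integer order $m\ge1$ with
$$\|f\|_{\mathcal G}^2=\sum_{j<m}\Big(\int f^{(j)}\Big)^2+\int(f^{(m)})^2 .$$

Let $L$ be the integral operator of the reproducing kernel of $\mathcal G$. Denote its decreasing eigenvalues by $\lambda_k\asymp k^{-2m}$ and its $L^2$-orthonormal eigenfunctions by $e_k$. Then $u_k=\lambda_k^{1/2}e_k$ is an orthonormal basis of $\mathcal G$. We have $\langle1,f\rangle_{\mathcal G}=\int f$, and Poincaré's inequality gives $\|f\|_{L^2}\le\|f\|_{\mathcal G}$. Hence $\lambda_1=1$ and $e_1=u_1\equiv1$. Put $\sigma_k^2=\mathbb E\langle\varepsilon,e_k\rangle_{L^2}^2$.

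Let $\eta_i=LX_i$, so that $\langle\eta_i,f\rangle_{\mathcal G}=\int X_if$, and assume $\mathbb E\|\eta\|_{\mathcal G}^2<\infty$. Let $(\mu_l,\psi_l)$ be the nonzero eigenpairs of $\Gamma=\mathbb E(\eta\otimes\eta)$ on $\mathcal G$, in decreasing order. The covariance operator of JLS is $\Sigma=L\otimes\Gamma$, and the prediction loss is $\|f\|_\Sigma^2=\langle f,\Sigma f\rangle_{\mathcal H}$. Its eigenpairs $(\nu_j,\phi_j)$ are the pairs
$$(\lambda_k\mu_l,\ u_k\otimes\psi_l)\tag{1}$$
in decreasing order of eigenvalue.

### 2.2 Online functional gradient estimators

For $\vartheta\in(1/2,1]$, define
$$g_i^\vartheta(\beta)=L^\vartheta\Big\{Y_i-\int X_i(s)\beta(\cdot,s)\,ds\Big\}\otimes\eta_i\in\mathcal H .$$
Starting from $\widehat\beta_0=0$, set
$$\widehat\beta_i=\widehat\beta_{i-1}+\gamma\,\omega_i\,g_i^\vartheta(\widehat\beta_{i-1}),\qquad\check\beta_n=\sum_{i=1}^nw_i\widehat\beta_i,\tag{2}$$
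with $\omega_i\equiv1$ for point estimation. *Uniform* weights are $w_i=1/n$, and *tail* weights are uniform on $n/2<i\le n$.

The *JLS estimator* $\bar\beta_n$ uses $\vartheta=1$ and uniform weights. The *modified estimator* $\widetilde\beta_n$ uses tail weights and a fixed exponent
$$1/2<\vartheta<1-1/(\tau+m),\tag{3}$$
where $\tau>1$ is the smoothness index in Assumption 2 below. The choice $\vartheta=2/3$ works throughout the range $\tau>m+1$ considered by JLS.

More generally, a *gradient scheme in $\mathcal H$* starts from zero, sets
$$\widehat\beta_i=\sum_{j\le i}c_{ij}\,g_j^1(\widehat\beta_{j-1}),\qquad i\le n,\tag{4}$$
and outputs $\widehat\beta_n$. The $c_{ij}$ are arbitrary deterministic real numbers that may depend on $n$. This covers step size schedules, momentum, mini-batches, weight decay and averaging with signed weights.

### 2.3 Online multiplier bootstrap intervals

Let $\check\beta_n^*$ be the output of (2) when the $\omega_i$ are bounded i.i.d. multipliers with mean and variance one, independent of the data. Fix $z=(t,s)$ and $\delta\in(0,1/2)$. Writing $\widehat q_x$ for the conditional $x$-quantile of $\check\beta_n^*(z)-\check\beta_n(z)$, the bootstrap interval is
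$$\mathrm{CI}_n=[\check\beta_n(z)-\widehat q_{1-\delta/2},\ \check\beta_n(z)-\widehat q_{\delta/2}].$$
The two estimators above give the *JLS interval* and the *modified interval*.

An interval is *honest* over a class of laws if $\liminf_n\inf_PP\{\beta_0(z)\in\mathrm{CI}_n\}\ge1-\delta$. Its worst-case length is *at most of order* $\Lambda_n$ if $|\mathrm{CI}_n|=O_P(\Lambda_n)$ uniformly over the class. It is *at least of order* $\Lambda_n$ if $\liminf_n\sup_PP(|\mathrm{CI}_n|\ge c\Lambda_n)>0$ for some $c>0$.

## 3 Asymptotic properties

### 3.1 Minimax rates for prediction and estimation

We work under the following conditions.

**Assumption 1.** $s_1j^{-\alpha}\le\nu_j\le s_2j^{-\alpha}$ for all $j$.

**Assumption 2.** $\beta_0=\sum_ja_j\phi_j$ with $|a_j|\le C_aj^{-\tau}$ and $\tau>1$, for an eigenbasis of the form (1).

**Assumption 3.** $\mathbb E\langle\eta,f\rangle_{\mathcal G}^4\le\kappa\langle f,\Gamma f\rangle_{\mathcal G}^2$ for all $f\in\mathcal G$.

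**Remark 1.** These are Assumptions 1, 2 and 4 of JLS, who require $\tau>\alpha/2+1$. Their Assumption 3 follows, because Cauchy–Schwarz gives $\mathbb E(\|\eta\|^2\eta\otimes\eta)\preceq\kappa\operatorname{tr}(\Gamma)\Gamma$. If $\Sigma$ has repeated eigenvalues, Assumption 2 depends on the choice of eigenbasis, which JLS leave open. Our upper bounds use the product form (1), which is automatic when the eigenvalues are simple.

**Proposition 1.** *Under Assumption 3, $\mathbb E\|X\|_{L^2}^2<\infty$ and*
$$\mu_l\le C_m\,\mathbb E\|X\|_{L^2}^2\;l^{-(2m+1)} .$$
*If also $\Gamma\ne0$, then Assumption 1 holds, and necessarily $\alpha=2m$.*

Thus $\alpha$ describes the response kernel and says nothing about the predictor. For $b\ge2m$, let $\mathcal P_b$ be the class of laws that satisfy Assumptions 1–3 with fixed constants, together with $\mu_l\le Al^{-b}$. We take $\kappa\ge3$, and we take $1/s_1$, $s_2$ and $A$ large enough in terms of $m$ and $b$ that the class contains the examples of Section 4.

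Since $\mu_l\le\nu_l$, the case $b=2m$ with $A=s_2$ adds nothing to Assumptions 1–3. Write
$$r=\tau/m,\qquad d=1/b,\qquad p=r+1-d>1 .$$

**Theorem 1 (Minimax rates).** *Let $b\ge2m$, $\tau>1$ and $z\in[0,1]^2$. With infima over all estimators $\beta'$, the following hold.*

*(i) $\displaystyle\inf_{\beta'}\sup_{\mathcal P_b}\mathbb E\|\beta'-\beta_0\|_\Sigma^2\asymp n^{-p/(p+d)}$. The rate is attained by $\widetilde\beta_n$ with $n\gamma=n^{1/(p+d)}$.*

*(ii) $\displaystyle\inf_{\beta'}\sup_{\mathcal P_b}\mathbb E\|\beta'-\beta_0\|_{L^2}^2\asymp\inf_{\beta'}\sup_{\mathcal P_b}\mathbb E\{\beta'(z)-\beta_0(z)\}^2\asymp n^{-(p-1)/p}$. With $n\gamma=n^{1/p}$, both rates are attained by $\widetilde\beta_n$, and also by $\bar\beta_n$ if $p<3$.*

*(iii) Every interval that is honest over $\mathcal P_b$ has worst-case length at least of order $n^{-(p-1)/(2p)}$, and some honest interval attains this order.*

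*If $b>2m+1$, the lower bounds hold for one predictor law and one error law, not depending on $n$. This costs nothing in (i), a factor $\log^2n$ in (ii), and a factor $\log n$ in (iii).*

**Corollary 1.** *Over the laws satisfying Assumptions 1–3 with the above constants and $\mathbb E\|X\|_{L^2}^2\le M$, for $M$ large enough, the minimax rates are those of Theorem 1 with $b=2m+1$.*

**Remark 2.** Already at $b=2m$, the exponents in (i) and (ii) are
$$\frac{2\tau+2m-1}{2\tau+2m}\qquad\text{and}\qquad\frac{2\tau-1}{2\tau+2m-1}.$$
For $\tau>m+1$, JLS obtain the smaller exponents $4m/(4m+1)$ and at best $(2\tau-1)/(2\tau+2m)$. The gain in (ii) arises because the $L^2$ variance is $O(\gamma)$ for every design. A bound through the RKHS norm, the loss used by Gupta et al. (2024), has variance term $\gamma(n\gamma)^d$ and yields only $n^{-(p-1)/(p+d)}$.

The next theorem shows that tuning the JLS recursion cannot reach rate (i).

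**Theorem 2 (Limits of gradient schemes in $\mathcal H$).** *Fix a predictor law that satisfies Assumption 3 with $\mu_l\asymp l^{-b}$, and fix any nonzero error law. Put $p_0=r+1-1/(2m)$. By Proposition 1, $p_0<p$.*

*(i) If $\tau>m+1$, then every nonzero slope satisfying Assumption 2 has*
$$\inf_{0<\gamma\le1/\nu_1}\mathbb E\|\bar\beta_n-\beta_0\|_\Sigma^2\asymp n^{-2/(2+d)} .$$

*(ii) Let $a_j=C_aj^{-\tau}$ with $\tau>1$. There are constants $c>0$ and $\bar\chi>1$ such that, for large $n$, every scheme (4) has prediction risk at least $c\,n^{-p_0/(p_0+d)}$ for one of the predictors $\chi^{1/2}X$, $1\le\chi\le\bar\chi$. For SGD with steps in $[0,1/\nu_1]$ and convex averaging, $\chi=1$ suffices. The order $n^{-p_0/(p_0+d)}$ is attained by (2) with $\vartheta=1$ and tail weights.*

**Remark 3.** Part (i) is the familiar saturation effect, with its exact exponent for this model. Part (ii) is a separate obstruction. A scheme (4) sees $\lambda_k$ and $\mu_l$ only through their product. To recover high response frequencies, it must therefore also fit high predictor frequencies, which carry much more noise. The statement concerns the coefficientwise class of Assumption 2, and it does not conflict with optimality results over RKHS balls.

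### 3.2 Limits of pointwise bootstrap inference

The bootstrap theorem of JLS (their Theorem 3.6) involves $U_j=\langle L\varepsilon\otimes\eta,\phi_j\rangle_{\mathcal H}$, $\rho_j=\mathbb EU_j^2$, and
$$v_n^2(z)=\frac1{n^2}\sum_{i=1}^n\mathbb E\Big[\sum_j\nu_j^{-1}\{1-(1-\gamma\nu_j)^i\}U_j\phi_j(z)\Big]^2 .$$
It assumes $\gamma\nu_1\le1$ and $nv_n^2(z)\to\infty$. It also imposes their Assumption 5, which implies, for some $m_1$ and all sequences $(c_j)$,
$$\rho_j\asymp j^{-m_1},\qquad\mathbb E\Big(\sum_jc_jU_j\Big)^2\le C\sum_jc_j^2\rho_j.\tag{5}$$

**Proposition 2.** *Suppose Assumptions 1 and 3 hold, $\gamma\nu_1\le1$, and (5) holds for some eigenbasis of $\Sigma$, of product form or not. Then $\Gamma$ has finite rank and $v_n^2(z)=O(1/n)$. Hence no model satisfies all the hypotheses of Theorem 3.6 of JLS.*

We therefore analyze the intervals directly, under the following condition.

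**Assumption 4.** For a fixed $\sigma_0\in(0,\sigma]$ and all $f\in L^2$,
$$\mathbb E\langle\varepsilon,f\rangle_{L^2}^2\ge\sigma_0^2\Big(\int f\Big)^2,\qquad\mathbb E\langle\varepsilon,f\rangle_{L^2}^4\le\kappa\big(\mathbb E\langle\varepsilon,f\rangle_{L^2}^2\big)^2 .$$

Gaussian errors with an independent random intercept are an example. Let $\mathcal P_b^\circ$ be the subclass of $\mathcal P_b$ on which Assumption 4 holds. The lower bounds of Theorem 1 are proved within this subclass.

**Theorem 3 (Coverage and length).** *Let $b\ge2m$ and $\tau>1$. Let $\gamma=\gamma_n$ be deterministic, with $\gamma\to0$ and $n\gamma\to\infty$. Over $\mathcal P_b^\circ$, at any fixed $z$, the following hold.*

*(i) The JLS interval and the modified interval both have worst-case length of exact order $\gamma^{1/2}$.*

*(ii) If $\tau<m+m/b$, the worst-case coverage of both intervals tends to zero.*

*(iii) The JLS interval is honest only if $n^{1/2}\gamma\to\infty$, and its worst-case coverage tends to zero if $n^{1/2}\gamma\to0$. If $\tau>m+m/b$, it is honest for $\gamma=n^{-\zeta}$ with $\zeta>0$ small enough. If $\tau>m+1$, it is honest whenever $n^{1/2}\gamma\to\infty$.*

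*(iv) If $\tau>m+m/b$, the modified interval is honest whenever $n\gamma/n^{1/p}\to\infty$.*

The threshold $\tau=m+m/b$ corresponds to $p=2$, where the minimax length is $n^{-1/4}$. Theorems 1 and 3 therefore give the following.

**Corollary 2 (The $n^{-1/4}$ barrier).** *Under the conditions of Theorem 3, the JLS interval is never both honest and of minimax length. For $p<2$ it is not honest. For $p\ge2$, honesty forces a worst-case length of larger order than $n^{-1/4}$. For $p>2$, the modified interval can be made honest with length within any diverging factor of $n^{-(p-1)/(2p)}$.*

**Remark 4.** The need for $n^{1/2}\gamma\to\infty$ is an initialization effect that is known in finite dimensions; see Suvorikova et al. (2026). There, a larger vanishing step costs nothing to first order. Here it also sets the worst-case length.

JLS choose among finitely many steps $c_kn^{-\zeta}$ by rolling validation. For $0<\zeta<1$, no such selection avoids the barrier, because the examples in the proof work for all candidates at once. If $\zeta>1/2$, every candidate has coverage tending to zero. If $\zeta\le1/2$, every candidate has length at least of order $n^{-1/4}$.

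**Table 1.** Exponents $x$ in the rates $n^{-x}$, for $m+1<\tau<2m+1/2$ and $b>2m+1$.

| Criterion | Procedure | Exponent | $m=2,\tau=4,b=6$ |
|---|---|---|---|
| Prediction risk | JLS bound | $4m/(4m+1)$ | $8/9$ |
| | JLS estimator, best step | $2b/(2b+1)$ | $12/13$ |
| | Best scheme (4) | $bp_0/(bp_0+1)$ | $33/35$ |
| | Minimax | $bp/(bp+1)$ | $17/18$ |
| Squared $L^2$ error | JLS bound | $(2\tau-1)/(2\tau+2m)$ | $7/12$ |
| | Minimax | $(p-1)/p$ | $11/17$ |
| Honest length | JLS interval (not attained) | $1/4$ | $1/4$ |
| | Minimax | $(p-1)/(2p)$ | $11/34$ |

## 4 Least favorable examples

The examples spread the constant function over many predictor directions of small variance. A slope perturbation that is hard to detect can then be large both at $z$ and in $L^2$.

**Lemma 1.** *Fix $s\in[0,1]$ and numbers $\pi_l\ge0$ with $\sum_l\pi_l^2\le1/2$. There is a $\mathcal G$-orthonormal sequence $\psi_l\in\operatorname{span}(u_1,\dots,u_{l+2})$ such that*
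$$\pi_l/\sqrt2\le\psi_l(s)=\int\psi_l\le\pi_l .$$

*Proof.* By counting dimensions, choose successively orthonormal $f_l\in\operatorname{span}(u_2,\dots,u_{l+2})$ with $f_l(s)=0$. These satisfy $\int f_l=\langle u_1,f_l\rangle_{\mathcal G}=0$. Put $y_0=u_1$, $c_l=(1-\pi_l^2)^{1/2}$, and
$$\psi_l=\pi_ly_{l-1}+c_lf_l,\qquad y_l=c_ly_{l-1}-\pi_lf_l .$$
Each step is a rotation, so $\psi_1,\dots,\psi_l,y_l$ are orthonormal. Moreover $y_l(s)=\int y_l=c_1\cdots c_l\in[2^{-1/2},1]$, which gives the claim. ∎

With independent standard normal variables $Z_l$, take
$$X=\sum_{l\ge1}\mu_l^{1/2}Z_lL^{-1}\psi_l,\qquad\varepsilon\equiv\sigma Z_0 .$$
Let $J\ge2$ be an integer. In Scenarios 2 and 3, the $\psi_l$ come from Lemma 1.

- **Scenario 1.** The only eigenpair is $\mu_1=1$, $\psi_1\equiv1$. The slope is $\beta_0\equiv C_a$.
- **Scenario 2.** Take $\mu_1=1$ and $\pi_1=0$. For $l\in I=\{2,\dots,J+1\}$, take $\mu_l=J^{-b}$ and $\pi_l=(2J)^{-1/2}$. There are no other eigenvalues.
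- **Scenario 3** (for $b>2m+1$). Take $\mu_l=l^{-b}$ and $\pi_l=c\,l^{-1/2}/\log(l+1)$, with $c$ small. Put $I=\{J+1,\dots,2J\}$. This predictor law does not depend on $J$.

In each scenario $\mathbb E\|X\|_{L^2}^2\le\sum_l\mu_l/\lambda_{l+2}<\infty$. In Scenario 2 this bound is uniform in $J$ when $b\ge2m+1$. Also $\mu_1=1$, $\mu_l\le2^bl^{-b}$ and $\sum_l\mu_l^{1/(2m)}\le C(m,b)$. So Assumption 1 holds with uniform constants, by (8) below. Assumptions 3 and 4 hold by normality.

In Scenarios 2 and 3 we use the slopes
$$\beta_S=c_0J^{-br/2}\sum_{l\in S}u_1\otimes\psi_l,\qquad S\subseteq I .$$
Since $j^{-\tau}\asymp\nu_j^{r/2}$ and $\mu_l\asymp J^{-b}$ on $I$, they satisfy Assumption 2 for all small $c_0$. In Scenario 2,
$$\|\beta_I\|_\Sigma^2\le c_0^2J^{-bp},\qquad\|\beta_I\|_{L^2}\ge\iint\beta_I=\beta_I(z)\gtrsim c_0J^{-b(p-1)/2}.\tag{6}$$
The same holds in Scenario 3, with the last bound divided by $\log J$.

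## 5 Conclusion

The rates and intervals of JLS can all be improved by a power of $n$, and Theorem 1 gives the exact limit. A one-pass recursion reaches it for estimation and prediction, and nearly reaches it for inference, once the averaging and the response kernel are changed.

Some questions remain open. The tuning used here depends on $\tau$ and $b$. The estimation and length results are worst cases over predictor eigenfunctions, and aligned designs can be easier. Corollary 2 does not cover step sizes whose order is adapted to the design. We have also not decided whether the bootstrap intervals can be honest at $p=2$.

## Supplementary Material

Constants $c$ and $C$ do not depend on $n$ or $\gamma$. In statements about $\mathcal P_b$, they are uniform over the class.

### S.1 Spectral bounds and proofs of the propositions

Apply the Gagliardo–Nirenberg inequality $\|f\|_\infty^2\le C\|f\|_{L^2}^{2-1/m}\|f\|_{\mathcal G}^{1/m}$ to $f=\sum_{k\le J}e_k(t)e_k$. It gives $\sum_{k\le J}e_k^2(t)\le CJ$. Summing over dyadic blocks yields
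$$\sup_t\sum_k\lambda_k^g\{1+|e_k(t)|+e_k^2(t)\}<\infty\qquad\text{for }g>1/(2m).\tag{7}$$
Bessel's inequality gives $\sum_l\psi_l^2(s)\le C$.

Next, $\#\{(k,l):\lambda_k\mu_l\ge x\}\le C\sum_l(\mu_l/x)^{1/(2m)}$ and $\nu_j\ge\mu_1\lambda_j$. Therefore
$$c\mu_1j^{-2m}\le\nu_j\le C\Big(\sum_l\mu_l^{1/(2m)}\Big)^{2m}j^{-2m}.\tag{8}$$

On $\mathcal P_b$, at most $(Ax2^{-j})^d$ eigenvalues satisfy $2^j<x\mu_l\le2^{j+1}$. Summing over $j\in\mathbb Z$ gives, for all $x>0$,
$$\sum_l\mu_l^g(1+x\mu_l)^{-N}\le Cx^{d-g}\qquad\text{if }d<g<d+N.\tag{9}$$
The case $g=N=2$ shows that $\sum_l\min(1,x\mu_l)^2\le Cx^d$.

**Proof of Proposition 1.** Let $W_J=\sum_{k\le J}\langle X,e_k\rangle_{L^2}^2$. Assumption 3 and Cauchy–Schwarz give $\mathbb EW_J^2\le\kappa(\mathbb EW_J)^2$. By the Paley–Zygmund inequality,
$$P(\|X\|_{L^2}^2\ge\mathbb EW_J/2)\ge1/(4\kappa).$$
Since $\|X\|_{L^2}$ is finite almost surely, $\mathbb EW_J$ is bounded. Thus $\mathbb E\|X\|_{L^2}^2<\infty$.

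Ky Fan's principle gives
$$\sum_{l>J}\mu_l\le\sum_{k>J}\langle u_k,\Gamma u_k\rangle_{\mathcal G}\le\lambda_{J+1}\mathbb E\|X\|_{L^2}^2 .$$
Taking $J=\lfloor l/2\rfloor$ bounds $l\mu_l/2$ and proves the stated inequality. Hence $\sum_l\mu_l^{1/(2m)}<\infty$, and (8) gives $\nu_j\asymp j^{-2m}$. ∎

**Proof of Proposition 2.** Put $g=m_1/(2m)-1$, so that $\rho_j\asymp\nu_j^{1+g}$. Apply the second part of (5) to the coefficients of $u_k\otimes\psi_l$, which lies in one eigenspace. Since $\mathbb E\langle L\varepsilon\otimes\eta,u_k\otimes\psi_l\rangle^2=\sigma_k^2\lambda_k\mu_l$, this gives
$$\sigma_k^2\le C(\lambda_k\mu_l)^g\qquad\text{for all }k,l.\tag{10}$$
Traces over eigenspaces do not depend on the basis, so
$$\sum_{\nu_j\ge x}\frac{\rho_j}{\nu_j}=\sum_k\sigma_k^2\,\#\{l:\lambda_k\mu_l\ge x\}\le\sigma^2\,\#\{l:\mu_l\ge x\}.\tag{11}$$
As $x\to0$, the right side is $O(x^{-1/(2m+1)})$. If $g\le0$, the left side would be at least $cx^{-1/(2m)}$. Hence $g>0$.

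Some $\sigma_k$ is positive, so (10) bounds the $\mu_l$ away from zero. Thus $\Gamma$ has finite rank. Now (11) gives $\sum_j\nu_j^g<\infty$, that is, $g>1/(2m)$. Finally, by (5) and (7),
$$nv_n^2(z)\le C\sum_j\nu_j^{g-1}\phi_j^2(z)=C\sum_l\mu_l^{g-1}\psi_l^2(s)\sum_k\lambda_k^ge_k^2(t)<\infty .$$
The equality again uses invariance within eigenspaces. ∎

### S.2 An expansion of the recursion

We separate additive from multiplicative noise, as in Bach and Moulines (2013), one response frequency at a time. Consider (2) with uniform or tail weights, under a law in $\mathcal P_b$. Assume $T:=n\gamma\ge1$ and $2\kappa\gamma\operatorname{tr}\Gamma\le1$. Both conditions hold for large $n$ wherever the expansion is used.

Write $\beta_0=\sum_{k,l}\beta_{kl}\,e_k\otimes\psi_l$. Assumptions 1 and 2 give
$$|\beta_{kl}|\le C\lambda_k^{(r+1)/2}\mu_l^{r/2}.\tag{12}$$
Put $h_k=\gamma\lambda_k^\vartheta$ and $T_k=nh_k\le T$, and define
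$$q_{kl}=\sum_iw_i(1-h_k\mu_l)^i,\qquad G_{ikl}=h_k\sum_{j\ge i}w_j(1-h_k\mu_l)^{j-i}.$$
Since $w_j\le2/n$ and $\sum_jw_j=1$,
$$0\le G_{ikl}\le\frac{2\min(1,T_k\mu_l)}{n\mu_l},\qquad\mu_l\sum_iG_{ikl}=1-q_{kl}.\tag{13}$$
Moreover,
$$q_{kl}\le\min\{1,(T_k\mu_l)^{-1}\}\ \text{ (uniform weights)},\qquad q_{kl}^2\le e^{-T_k\mu_l}\ \text{ (tail weights)}.\tag{14}$$

At $z=(t,s)$, define
$$B=-\sum_{k,l}q_{kl}\beta_{kl}e_k(t)\psi_l(s),\qquad D^2=\sum_l\frac{\psi_l^2(s)}{\mu_l}\min(1,T\mu_l)^2\le CT,$$
$$f_{il}=\sum_kG_{ikl}e_k(t)e_k,\qquad\ell_i=\sum_l\psi_l(s)\langle\eta_i,\psi_l\rangle_{\mathcal G}\langle\varepsilon_i,f_{il}\rangle_{L^2},\qquad v^2=\sum_i\mathbb E\ell_i^2 .$$

**Lemma 2.** *(a) With $\omega_i\equiv1$,*
$$\mathbb E\|\check\beta_n-\beta_0\|_\Sigma^2\le\sum_{k,l}\mu_lq_{kl}^2\beta_{kl}^2+CT^d/n .$$
*(b) With $\omega_i\equiv1$ or with bootstrap multipliers, the output of (2) at $z$ equals $\beta_0(z)+B+\sum_i\omega_i\ell_i+R$, where*
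$$\mathbb ER^2\le C(\gamma+T^{-1})D^2/n .$$
*(c) $\mathbb E\ell_i^2\le C\gamma n^{-1}\min(1,D^2)$ for every $i$.*

*Proof.* Fix $k$. Let $\theta_i=\int(\widehat\beta_i-\beta_0)(t',\cdot)e_k(t')\,dt'\in\mathcal G$ and $\varepsilon_{ik}=\langle\varepsilon_i,e_k\rangle_{L^2}$. Then
$$\theta_i=\theta_{i-1}+h_k\omega_i(\varepsilon_{ik}-\langle\eta_i,\theta_{i-1}\rangle)\eta_i=\theta_{i-1}-h_k\Gamma\theta_{i-1}+h_k(\omega_i\varepsilon_{ik}\eta_i+\zeta_{ik}),$$
where $\zeta_{ik}=(\Gamma-\omega_i\eta_i\otimes\eta_i)\theta_{i-1}$ is a martingale difference. Put $x_{ik}=\mathbb E\langle\theta_i,\Gamma\theta_i\rangle$. Assumption 3 and $\mathbb E\omega_i^2\le2$ give
$$\mathbb E\langle\zeta_{ik},f\rangle^2\le2\kappa\,x_{i-1,k}\langle f,\Gamma f\rangle\qquad(f\in\mathcal G),\tag{15}$$
$$\mathbb E\|\theta_i\|^2\le\mathbb E\|\theta_{i-1}\|^2-2h_kx_{i-1,k}+2h_k^2\operatorname{tr}(\Gamma)(\sigma_k^2+\kappa x_{i-1,k}).$$
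Sum the second inequality over $i$. Using the step size restriction and $\|\theta_0\|^2\le C\lambda_k^{r+1}$, we obtain
$$\bar x_k:=\frac1n\sum_{i=1}^nx_{i-1,k}\le C\big(\lambda_k^r/T+\gamma\lambda_k^\vartheta\sigma_k^2\big).$$
Both $r/2$ and $\vartheta$ exceed $1/(2m)$. So (7) and Cauchy–Schwarz give
$$\sum_k\bar x_k\le C,\qquad\sum_k|e_k(t)|\,\bar x_k^{1/2}\le C(T^{-1/2}+\gamma^{1/2}).\tag{16}$$

The $\theta_i$ lie almost surely in the closed span of the $\psi_l$. Unrolling the recursion shows that
$$\Big\langle\sum_iw_i\theta_i,\psi_l\Big\rangle=-q_{kl}\beta_{kl}+\sum_iG_{ikl}\langle\omega_i\varepsilon_{ik}\eta_i+\zeta_{ik},\psi_l\rangle.\tag{17}$$
By martingale orthogonality, (13) and (15), the stochastic part contributes at most
$$Cn^{-1}\sum_k(\sigma_k^2+\bar x_k)\sum_l\min(1,T\mu_l)^2\le CT^d/n$$
to the prediction risk. This proves (a).

For (b), (17) gives
$$R=\sum_ke_k(t)\sum_i\Big\langle\zeta_{ik},\sum_lG_{ikl}\psi_l(s)\psi_l\Big\rangle .$$
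By (13) and (15), the sum over $i$ has second moment at most $8\kappa\bar x_kD^2/n$. Minkowski's inequality and (16) give the bound on $R$.

For (c), independence of $\varepsilon_i$ and $\eta_i$ gives
$$\mathbb E\ell_i^2=\sum_l\mu_l\psi_l^2(s)\,\mathbb E\langle\varepsilon,f_{il}\rangle_{L^2}^2.\tag{18}$$
Use $\min(1,T_k\mu_l)^2\le T\lambda_k^\vartheta\mu_l\min(1,T\mu_l)$ in (13), and then apply (7). This yields $\|f_{il}\|_{L^2}^2\le C\gamma\min(1,T\mu_l)/(n\mu_l)$. Hence
$$\mathbb E\ell_i^2\le C\gamma n^{-1}\sum_l\psi_l^2(s)\min(1,T\mu_l).$$
The last sum is at most $C$. It is also at most $CD^2$, because $\mu_l\le C\min(1,T\mu_l)$. ∎

### S.3 Proofs of Theorem 1 and Corollary 1

*Upper bounds.* Condition (3) implies
$$r+1-\vartheta p\ge(1-\vartheta)(r+1)>1/m.\tag{19}$$
For $\widetilde\beta_n$, the bounds (12), (14), (9) and (7) show that the bias term in Lemma 2(a) is at most
$$C\sum_k\lambda_k^{r+1}T_k^{-p}\le CT^{-p}.$$
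Taking $T=n^{1/(p+d)}$ proves the upper bound in (i).

By Cauchy–Schwarz in $l$,
$$|B|\le C\sum_k|e_k(t)|\lambda_k^{(r+1)/2}\Big(\sum_lq_{kl}^2\mu_l^r\Big)^{1/2}.$$
By (9) and (14), the inner sum is at most $CT_k^{-(p-1)}$. This always holds for tail weights, and it holds for uniform weights when $p<3$. Since $r+1-\vartheta(p-1)\ge1+d>1/m$, (7) gives $B^2\le CT^{-(p-1)}$.

Lemma 2(b,c) now bounds the mean squared error by $C(T^{-(p-1)}+T/n)$, uniformly in $z$. Taking $T=n^{1/p}$ proves the pointwise bound in (ii), and integration gives the $L^2$ bound. Chebyshev's inequality then gives an honest interval of the length stated in (iii).

*Lower bounds.* Use Scenario 2. The responses are constant in $t$ and conditionally Gaussian. The Kullback–Leibler divergence between the samples under $\beta_S$ and $\beta_{S'}$ is therefore $n\|\beta_S-\beta_{S'}\|_\Sigma^2/(2\sigma^2)$.

For (i), take $J=\lceil n^{d/(r+1)}\rceil$. Sets that differ in one element give divergence at most $c_0^2/(2\sigma^2)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $S$ then has worst-case expected Hamming error at least $cJ$. Rounding the coefficients of $\beta'$ gives such an estimator, and each error costs at least $cJ^{-b(r+1)}$ in prediction loss. So the risk is at least $cJ^{-bp}\asymp n^{-p/(p+d)}$.

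For (ii) and (iii), take $J=\lceil n^{d/p}\rceil$ and compare the slopes $0$ and $\beta_I$. By (6) and Pinsker's inequality, the total variation distance between the samples is at most $c_0/(2\sigma)$. Choose $c_0$ so that this is less than $1-2\delta$. The slopes differ by at least $\Delta\asymp n^{-(p-1)/(2p)}$, both at $z$ and in $L^2$. Le Cam's two-point bound proves (ii).

Under the zero slope, an honest interval contains both $0$ and $\beta_I(z)$ with probability at least $1-2\delta-c_0/(2\sigma)-o(1)$. This proves (iii).

Scenario 3 gives the fixed-law statements by the same arguments.

For Corollary 1, Proposition 1 places the class inside $\mathcal P_{2m+1}$ for a suitable $A$. The class also contains Scenario 2 with $b=2m+1$, for every $J$. ∎

### S.4 Proof of Theorem 2

In (4), write $g_i^1(\widehat\beta_{i-1})=\Sigma(\beta_0-\widehat\beta_{i-1})+\xi_i$. The $\xi_i$ are martingale differences, and they are square integrable by Assumption 3. Each is the sum of $L\varepsilon_i\otimes\eta_i$ and a term that depends only on $X_i$ and the past. These two terms are uncorrelated, so
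$$\mathbb E\langle\xi_i,u_k\otimes\psi_l\rangle^2\ge\sigma_k^2\lambda_k\mu_l .$$

By induction, $\widehat\beta_n=\sum_iQ_i(\Sigma)(\Sigma\beta_0+\xi_i)$ for polynomials $Q_i$ that depend only on the $c_{ij}$. Put $F(x)=x\sum_iQ_i(x)$, so that $x^2\sum_iQ_i^2(x)\ge F^2(x)/n$. Fix $k$ with $\sigma_k>0$. Then
$$\mathbb E\|\widehat\beta_n-\beta_0\|_\Sigma^2\ge\sum_j\nu_ja_j^2\{1-F(\nu_j)\}^2+\frac{\sigma_k^2}n\sum_lF^2(\lambda_k\mu_l).\tag{20}$$

*Part (i).* Here $1-F(x)=n^{-1}\sum_{i=1}^n(1-\gamma x)^i$. Let $T_*=n^{1/(2+d)}$.

If $T\ge T_*$, then $F\ge1/2$ on $[2/T_*,\nu_1]$. The second term of (20) is then at least $cT_*^d/n$.

If $T\le T_*$, choose $j$ with $a_j\ne0$. The quantity $1-F(\nu_j)$ decreases in $\gamma$, and at $T=T_*$ it equals $\{1+o(1)\}/(T_*\nu_j)$. The first term of (20) is then at least $cT_*^{-2}$.

Conversely, Lemma 2(a) and (14) bound the risk at $T=T_*$ by $T_*^{-2}\sum_ja_j^2/\nu_j+CT_*^d/n$. The series converges because $\tau>m+1$.

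*Part (ii).* Replacing $X$ by $\chi^{1/2}X$ multiplies all eigenvalues by $\chi$ and leaves $F$ and the $a_j$ unchanged. Integrate the corresponding bound (20) against $d\chi/\chi$ over $[1,\bar\chi]$. The right side becomes
$$\int_0^\infty\big[\{1-F(x)\}^2V_1(x)+F^2(x)V_2(x)\big]\frac{dx}x,$$
where
$$V_1(x)=x\sum_{j:\,x/\bar\chi\le\nu_j\le x}a_j^2,\qquad V_2(x)=\frac{\sigma_k^2}n\,\#\{l:x/\bar\chi\le\lambda_k\mu_l\le x\}.$$

Fix $\bar\chi$ large. For small $x$, the two-sided eigenvalue bounds show that these index sets have at least $cx^{-1/(2m)}$ and $cx^{-d}$ elements. Hence $V_1(x)\ge cx^{p_0}$ and $V_2(x)\ge cx^{-d}/n$. Put $x_n=n^{-1/(p_0+d)}$. On $[x_n,2x_n]$, both functions are at least $cx_n^{p_0}$. Since $(1-F)^2+F^2\ge1/2$, the integral is at least $cx_n^{p_0}$. So the risk has this order for some $\chi$.

For SGD with steps in $[0,1/\nu_1]$ and convex weights, $1-F(x)=\sum_iw_i\prod_{j\le i}(1-\gamma_jx)$ is nonincreasing on $[0,\nu_1]$. If $F(x_n)\le1/2$, the first term of (20) is at least $V_1(x_n)/(4\bar\chi)$. Otherwise, the second term is at least $cx_n^{-d}/n$. Thus $\chi=1$ suffices.

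Finally, take $\vartheta=1$ and tail weights. The bias term in Lemma 2(a) is at most $C\sum_j\nu_j^{r+1}e^{-T\nu_j}\le CT^{-p_0}$, by (9) applied to the $\nu_j$ with $1/(2m)$ in place of $d$. The choice $T=1/x_n$ attains the bound. ∎

### S.5 Proof of Theorem 3

If $D=0$, then $B$, the $\ell_i$ and the remainders all vanish, and the interval is $\{\beta_0(z)\}$. The next lemma handles every other case.

**Lemma 3.** *Let $\gamma\to0$ and $T\to\infty$. Let $Z$ be standard normal, with $(1-\delta/2)$-quantile $z_*$. Along any sequence of laws in $\mathcal P_b^\circ$ with $D>0$, we have $v^2\ge cD^2/n$ and*
$$|\mathrm{CI}_n|/v\to2z_*\ \text{ in probability},\qquad P\{\beta_0(z)\in\mathrm{CI}_n\}=P(|Z+B/v|\le z_*)+o(1).$$

*Proof.* We have $\int f_{il}=G_{i1l}$. So (18), Assumption 4, (13) and Cauchy–Schwarz in $i$ give
$$v^2\ge\frac{\sigma_0^2}n\sum_l\frac{\psi_l^2(s)}{\mu_l}(1-q_{1l})^2 .$$
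At least half of the weight lies on $i>n/2$. Hence $1-q_{1l}\ge(1-e^{-T\mu_l/2})/2\ge c\min(1,T\mu_l)$, and $v^2\ge cD^2/n$.

Lemma 2 now gives $\mathbb ER^2/v^2\to0$ for both recursions, and $\max_i\mathbb E\ell_i^2/v^2\le C\gamma$. Apply Assumption 3 conditionally on $\varepsilon_i$, and then Assumption 4 with Cauchy–Schwarz. This gives
$$\mathbb E\ell_i^4\le\kappa\,\mathbb E\Big\{\sum_l\mu_l\psi_l^2(s)\langle\varepsilon,f_{il}\rangle_{L^2}^2\Big\}^2\le\kappa^2(\mathbb E\ell_i^2)^2 .$$
Therefore $\sum_i\mathbb E\ell_i^4/v^4\le C\gamma\to0$.

The $\ell_i$ are independent and centered. By Lyapunov's theorem, $\{\check\beta_n(z)-\beta_0(z)-B\}/v$ is asymptotically standard normal.

The same fourth-moment bound shows that $\sum_i\ell_i^2/v^2\to1$ and $\sum_i\ell_i^4/v^4\to0$ in probability. So, given the data, $\sum_i(\omega_i-1)\ell_i/v$ is asymptotically standard normal in probability. It differs from $\{\check\beta_n^*(z)-\check\beta_n(z)\}/v$ by a term whose conditional second moment tends to zero in probability. The two bootstrap quantiles, divided by $v$, thus converge to $\pm z_*$. Both conclusions follow. ∎

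*Part (i).* Lemma 2(c) gives $v^2\le C\gamma$ for every law. In Scenario 2 with $J=\lceil T^d\rceil$, we have $\mu_l\asymp1/T$ on $I$. Hence $D^2\ge cT$ and $v^2\ge c\gamma$. Lemma 3 converts both bounds into bounds on the length.

*Part (ii).* Here $p<2$. Take Scenario 2 with slope $\beta_I$, write $\mu=J^{-b}$, and let $J$ be so large that $T\mu\le1/2$. Then $q_{1l}\ge1-T\mu\ge1/2$ on $I$, and (6) gives $B^2\ge c\mu^{p-1}$.

Since $\psi_1(s)=0$, we have $0<D^2\le T^2\mu$. Lemma 2(c) then gives $v^2\le C\gamma T^2\mu$. Thus
$$B^2/v^2\ge c\,\mu^{p-2}/(\gamma T^2).$$
This diverges if $J=J_n$ grows fast enough, and the coverage tends to zero by Lemma 3.

*Necessity in part (iii).* In Scenario 1, $|B|=C_aq_{11}=\{C_a+o(1)\}/T$. By (13), $v^2\le4\sigma^2/n$. Hence $|B|/v\ge c/(n^{1/2}\gamma)$. The function $P(|Z+x|\le z_*)$ equals $1-\delta$ at $x=0$ and decreases strictly to zero in $|x|$. Both negative claims follow from Lemma 3.

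*Sufficiency in parts (iii) and (iv).* Now $r-1>d$. By Lemma 3, it is enough to show that $n^{1/2}|B|/D\to0$ uniformly. Cauchy–Schwarz with the weights that define $D$, together with (12), gives
$$\frac{|B|}D\le C\sum_k|e_k(t)|\lambda_k^{(r+1)/2}H_k^{1/2},\qquad H_k=\sum_lq_{kl}^2\big(\mu_l^{r+1}+T^{-2}\mu_l^{r-1}\big).\tag{21}$$

For the JLS estimator, take $g\in(1/2,1]$. Use $q_{kl}\le(T\lambda_k\mu_l)^{-g}$ in the first term of $H_k$, and $q_{kl}\le1$ in the second. Since $r+1-2g\ge r-1>d$, this gives $H_k\le C(T\lambda_k)^{-2g}$. By (7), $|B|/D\le CT^{-g}$ whenever
$$(r+1)/2-g>1/(2m).$$
Some $g>1/2$ satisfies this because $\tau>1$, and then $n^{1/2}T^{-g}\to0$ for small $\zeta$. If $\tau>m+1$, we may take $g=1$, which gives $n^{1/2}|B|/D\le C/(n^{1/2}\gamma)$.

For the modified estimator, (9), (14) and $T\ge T_k$ give $H_k\le CT_k^{-p}$. By (19), (7) and (21),
$$n^{1/2}|B|/D\le C(n/T^p)^{1/2}\to0 .$$
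This proves (iv). ∎
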